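# Nearly Tight Bounds for Approximating Cyclic Shift Distance via Linear Sketches

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to polylogarithmic factors, how large a linear sketch must be to approximate the $\ell_2$ distance between one signal and the nearest cyclic shift of another. Crouch and McGregor [8] gave a $(1+\epsilon)$-approximation using $\tilde O(\epsilon^{-2}\sqrt n)$ bits for signals of length $n$. We show that, for any fixed $\epsilon>0$ and entries in $\{0,\ldots,M\}$ with $M\le \operatorname{poly}(n)$, the optimal size is
$$\tilde\Theta\big(\min\{(nM^2)^{1/3},\sqrt n\}\big)$$
bits. In particular, it is $\tilde\Theta(n^{1/3})$ for binary strings. For $n\le M\le\operatorname{poly}(n)$ we also find the dependence on the accuracy: the optimal size is $\tilde\Theta(\min\{\epsilon^{-1}\sqrt n,n\})$. Our lower bounds hold for sketches over every finite abelian group, and hence for all one-pass turnstile algorithms that are correct on streams of unbounded length. The proof uses Fourier duality to turn the lower bound into the task of estimating a random character of the sketch from noisy data.

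## 1 Introduction

We study the problem of comparing two signals whose relative alignment is unknown. For $\mathbf b\in\mathbb R^n$, let $\mathrm{CS}_s(\mathbf b)$ be the signal whose $x$th entry is $b_{x+s}$, with indices taken modulo $n$. The *cyclic shift distance* is
$$\mathrm{CSD}(\mathbf a,\mathbf b)=\min_s d_s\qquad\text{where}\qquad d_s=\|\mathbf a-\mathrm{CS}_s(\mathbf b)\|_2\ .$$
For binary strings, $\mathrm{CSD}^2$ is the smallest Hamming distance over all rotations, also known as the *shift distance*.

We are interested in summaries that are *linear* functions of the signals. Such a sketch can be maintained in the turnstile model, where entries are incremented and decremented in any order. Sketches computed at different sites can also be merged by addition.

If the shift is known in advance, a linear sketch of polylogarithmic size approximates $d_s$. Crouch and McGregor [8] handled an unknown shift by sketching $\sqrt n$ rotations of each signal, so that every shift is realized by some pair of rotations. To our knowledge, their $\tilde O(\epsilon^{-2}\sqrt n)$ bound has remained the best one for linear sketches, and no polynomial lower bound was known for general linear sketches. We show that whether $\sqrt n$ is necessary depends on the range of the entries.

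### 1.1 Our Results and Related Work

Let the entries lie in $\{0,\ldots,M\}$ with $1\le M\le\operatorname{poly}(n)$. Our first result (Theorems 1 and 2) is a linear sketch of
$$\tilde O\big(\min\{\epsilon^{-7/3}(nM^2)^{1/3},\ \epsilon^{-1}\sqrt n\}\big)$$
bits that $(1+\epsilon)$-approximates all of the $d_s$.

Our main result (Theorem 3) is that every linear sketch that $\alpha$-approximates $\mathrm{CSD}$ needs
$$\tilde\Omega\big(\min\{\alpha^{-4/3}(nM^2)^{1/3},\ \alpha^{-2}\sqrt n\}\big)$$
bits. The two bounds match for every constant approximation factor greater than 1. The optimal size thus grows from $n^{1/3}$ for binary strings to $\sqrt n$ at $M=n^{1/4}$, and then stays there. For $M\ge n$ and $n^{-1/2}\le\epsilon\le1$, we further show that $\epsilon^{-1}\sqrt n$ is optimal up to polylogarithmic factors (Theorem 4). The lower bounds extend to turnstile algorithms that must handle streams of any length (Corollary 1).

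Andoni et al. [2] gave linear sketches of size $\tilde O(k)+n^{o(1)}$ for shift distance at most $k$. Their lower bound is governed by the number of divisors of $n$, which is $n^{o(1)}$, and applies to sketches that can also be updated under rotation. Golan et al. [12] obtained non-linear $(1+\epsilon)$-approximate sketches of size $\tilde O(\min\{\epsilon^{-2}\sqrt k,\epsilon^{-3/2}\sqrt n\})$ for distances up to $k$.

Non-linear sketches of size $\tilde O(1)$ achieve an $O(\log^2 n)$-approximation of the shift distance of binary strings [3]. By Theorem 3, linear sketches need $\tilde\Omega(n^{1/3})$ bits for the same task. A communication bound of Gavinsky [10] implies that sketches that are linear *over $\mathbb F_2$* need $\Omega(\sqrt n)$ bits for small fixed $\epsilon$. Theorem 2 shows that this bound fails for integer sketches.

Our algorithm treats large distances by Fourier sampling and small distances by a square-root method. Fourier sampling was applied to periodicity in [8]. Uznański [18] recently used the same division into two regimes to approximate text-to-pattern Hamming distances in $m^{2/5+o(1)}$ space, for a pattern of length $m$ and fixed $\epsilon$. There the pattern is preprocessed offline and the text arrives in order. Here both parts must be linear and independent of the data.

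**Notation.** We write $[n]=\{0,\ldots,n-1\}$, $\mathbb T=\mathbb R/\mathbb Z$ and $\chi(\theta)=e^{2\pi i\theta}$. The distance from $\theta$ to the nearest integer is $|\theta|_{\mathbb T}$. Unmarked norms are $\ell_2$ norms, $I[\cdot]$ is an indicator, and $\mathrm{TV}$ is total variation distance. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log n$, and $n$ is assumed to be sufficiently large.

**Precision.** In the upper bounds we assume $\epsilon\le 1$ and $M,1/\epsilon\le\operatorname{poly}(n)$. We describe measurements with complex coefficients. Rounding these to $O(\log n)$ bits and rescaling gives integer measurements, which can be stored modulo a polynomially large number. This perturbs our estimates by $n^{-c}$, for a constant $c$ of our choice. We ignore such errors: either $d_s=0$ or $d_s\ge1$, so final estimates below $1/2$ can be replaced by $0$. All running times are polynomial and we do not optimize them.

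## 2 Fourier Preliminaries and Choice of Model

### 2.1 Discrete Fourier Transform

The transform $\mathbf A=\mathcal F(\mathbf a)$ of a length-$n$ signal is given by $A_k=n^{-1/2}\sum_x a_x\chi(kx/n)$. It preserves inner products. If $\mathbf z=\mathbf a-\mathrm{CS}_s(\mathbf b)$, then
$$Z_k=A_k-\chi(-sk/n)B_k\qquad\text{and}\qquad d_s^2=\sum_k|Z_k|^2\ .\tag{1}$$
We also use the kernel $\mathrm{Dir}_T(\theta)=\frac1T\sum_{j\in[T]}\chi(j\theta)$, which satisfies
$$|\mathrm{Dir}_T(\theta)|\le\min\{1,\ 1/(2T|\theta|_{\mathbb T})\}\ .\tag{2}$$

### 2.2 Linear Sketches and Turnstile Algorithms

A *linear sketch of $S$ bits* is a random homomorphism $\Phi:\mathbb Z^n\times\mathbb Z^n\to G$ into an abelian group with $|G|\le2^S$. It comes with an arbitrary decoder, which sees $\Phi(\mathbf a,\mathbf b)$ and all the randomness. This definition covers bounded-precision matrices, fingerprints modulo any numbers, and combinations of the two. The sketch *$\alpha$-approximates* a quantity $d$ if, on every admissible input, its output lies in $[d,\alpha d]$ with probability at least $2/3$.

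A *turnstile algorithm with $S$ bits* has at most $2^S$ memory states and a free random seed. It reads updates that add $\pm1$ to one entry. Its next state depends only on the current state, the update, the seed and fresh coins. The following reduction is due to Ganguly [9] and Li, Nguyen and Woodruff [15]. We include a proof of the form we need.

**Proposition 1.** *Suppose a one-pass turnstile algorithm with $S$ bits $\alpha$-approximates $\mathrm{CSD}$ on all streams, of any length, whose final signals lie in $\{0,\ldots,M\}^n$. Then so does a linear sketch of $S$ bits.*

*Proof.* Fix the seed. Call a stream *null* if its updates sum to zero, and fix a distribution that gives positive probability to every null stream, including the empty one. Feeding such streams to the algorithm defines an aperiodic Markov chain on the states.

For each recurrent class $C$ and each $\mathbf x\in\mathbb Z^{2n}$, some recurrent class is reachable from $C$ by a stream with sum $\mathbf x$. Suppose $C_1$ and $C_2$ both are. From $C_1$, a stream with sum $-\mathbf x$ leads back into $C$, because null streams cannot leave $C$. Hence a null stream leads from $C_1$ to $C_2$, and $C_1=C_2$. Denoting this class by $C+\mathbf x$ defines an action of $\mathbb Z^{2n}$ on the recurrent classes.

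Now feed the algorithm $t$ random null streams, then a stream with sum $\mathbf x$, then $t$ more null streams. As $t\to\infty$, the final state is distributed as follows: draw a class $C$ independently of $\mathbf x$, and then draw from the stationary distribution of $C+\mathbf x$. This depends on $\mathbf x$ only through its image in $\mathbb Z^{2n}/\mathrm{Stab}(C)$, a group of order at most $2^S$. The success probability is preserved in the limit. ∎

## 3 Upper Bounds

### 3.1 Frequencies in Arithmetic Progression

By (1), a shift multiplies the Fourier coefficients along an arithmetic progression by a linear phase. We first show how to undo such a phase after the sketch has been computed. We intersect two random sets as in [12], and we use a Taylor expansion around a grid as in [1].

**Lemma 1.** *Let $\mathbf x,\mathbf y\in\mathbb C^T$, where $T$ and the entries are bounded by $\operatorname{poly}(n)$. There are $\tilde O(\epsilon^{-1}\sqrt T)$ random linear measurements from which, for any fixed $\theta\in\mathbb R$, we can estimate $\sum_j|x_j-\chi(\theta j)y_j|^2$ within a factor $1\pm\epsilon$ with probability $9/10$.*

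*Proof.* Let $z_j=x_j-\chi(\theta j)y_j$ and choose 4-wise independent signs $g_j$. For real $u$ put $P_{\mathbf x}(u)=\sum_jg_jx_j\chi(uj/T)$, and define $P_{\mathbf y}$ and $P_{\mathbf z}$ likewise. Write $\theta T=h+\phi$ with $h\in\mathbb Z$ and $0\le\phi<1$. Then
$$P_{\mathbf z}(u)=P_{\mathbf x}(u)-P_{\mathbf y}(u+h+\phi)\ .$$

Form independent sets $U,U'\subseteq\mathbb Z_T$ by including each element independently with probability $q=\min\{1,10/(\epsilon\sqrt T)\}$. We give up if $|U|+|U'|>200qT$, which has probability at most $0.01$. We store $P_{\mathbf x}(u)$ for $u\in U$. For $v\in U'$ we store the first $O(\log n)$ inner sums in
$$P_{\mathbf y}(v+\phi)=\sum_{r\ge0}\frac{(2\pi i\phi)^r}{r!}\sum_j g_jy_j(j/T)^r\chi(vj/T)\ .$$
These determine $P_{\mathbf y}(v+\phi)$ to within $n^{-c}$ for every $\phi\in[0,1)$. We can therefore compute
$$F=\frac1{q^2T}\sum_{u\in U,\ u+h\in U'}|P_{\mathbf z}(u)|^2\ .$$

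By Parseval's identity, $\mathbb E[F\mid \mathbf g]=\|\mathbf z\|^2$ for every choice of signs, and $F$ is exact if $q=1$. Otherwise, $\mathbb E|P_{\mathbf z}(u)|^4\le3\|\mathbf z\|^4$ gives $\operatorname{Var}F\le3\|\mathbf z\|^4/(q^2T)=0.03\epsilon^2\|\mathbf z\|^4$. Chebyshev's inequality completes the proof. ∎

Apply the lemma to $\mathbf A$ and $\mathbf B$ with $T=n$ and $\theta=-s/n$. Taking the median of $O(\log n)$ copies and rescaling gives our first bound.

**Theorem 1.** *For signals in $\{0,\ldots,M\}^n$ with $M\le\operatorname{poly}(n)$, there is a linear sketch of $\tilde O(\epsilon^{-1}\sqrt n)$ bits that $(1+\epsilon)$-approximates all $d_s$ simultaneously with probability $1-1/n$.*

### 3.2 Small Distances

An integer vector of small norm is sparse, and for sparse vectors a short progression of frequencies is enough. We choose the progression by a random dilation, as in sparse Fourier algorithms [11].

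**Lemma 2.** *Let $\mathbf z\in\mathbb R^n$ have at most $t$ non-zero entries and let $\kappa$ be a uniformly random unit modulo $n$. For a suitable $T=O(\epsilon^{-1}t\log^2n)$, with probability $9/10$,*
$$\frac nT\sum_{j\in[T]}|Z_{\kappa j}|^2=(1\pm\epsilon)\|\mathbf z\|^2\ .$$

*Proof.* The left side equals $\|\mathbf z\|^2+\sum_{x\ne y}z_xz_y\mathrm{Dir}_T(\kappa(x-y)/n)$. Suppose $x-y$ has order $n'>1$ in $\mathbb Z_n$. Then $\kappa(x-y)/n$ is uniform, modulo 1, over the $\varphi(n')$ reduced fractions with denominator $n'$. By (2) and the bound $n'/\varphi(n')=O(\log n)$,
$$\mathbb E|\mathrm{Dir}_T(\kappa(x-y)/n)|\le\frac1{\varphi(n')}\sum_{1\le h\le n'/2}\frac{n'}{Th}=O(T^{-1}\log^2n)\ .$$
Since $\sum_{x,y}|z_xz_y|\le t\|\mathbf z\|^2$, the lemma follows from Markov's inequality. ∎

Now apply Lemma 1 with $x_j=A_{\kappa j}$, $y_j=B_{\kappa j}$ and $\theta=-s\kappa/n$. For any fixed $s$ with $d_s^2\le 3t$, this estimates $d_s^2$ within a factor $1\pm O(\epsilon)$ with probability $4/5$. It uses $\tilde O(\epsilon^{-3/2}\sqrt t)$ bits.

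### 3.3 Large Distances

For large distances we apply precision sampling [4] in the Fourier domain. We use Count-Sketch [7]: with $O(w\log n)$ linear measurements, it recovers every coordinate of $\mathbf v\in\mathbb C^n$ to within $\|\mathbf v\|/\sqrt w$, with probability $1-1/n$.

**Lemma 3.** *Suppose $\|\mathbf a\|^2+\|\mathbf b\|^2\le W$, and let $t\ge1$. There is a linear sketch of $\tilde O(1+\epsilon^{-4}W/t)$ bits that, for any fixed $s$, estimates $d_s^2$ to within $\epsilon(d_s^2+t)$ with probability $9/10$.*

*Proof.* Assume $\epsilon\le1/4$ and put $\tau=\epsilon\sqrt t$. Let $u_0,\ldots,u_{n-1}$ be pairwise independent and uniform on $\{1/Q,2/Q,\ldots,1\}$, where $Q$ is a prime in $[n,2n]$. The vectors $(A_k/\sqrt{u_k})_k$ and $(B_k/\sqrt{u_k})_k$ have expected squared norm $O(W\log n)$. So, with probability $0.99$, Count-Sketches of the stated size recover all their coordinates to within $\epsilon\tau/2$. By (1), we obtain numbers $\tilde y_k\ge0$ that are within $\epsilon\tau$ of $y_k=|Z_k|/\sqrt{u_k}$.

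We output $F=\sum_kf_k(\tilde y_k)$, where $f_k(y)=I[y\ge\tau]\max\{u_ky^2,\tau^2\}$. Each $f_k$ is non-decreasing and vanishes below $\tau$, so
$$\sum_kf_k((1-2\epsilon)y_k)\le F\le\sum_kf_k((1+2\epsilon)y_k)\ .$$

For a fixed $w\ge0$ we have $f_k(w/\sqrt{u_k})=I[u_k\le w^2/\tau^2]\max\{w^2,\tau^2\}$. This has mean $w^2\pm\tau^2/Q$ and variance at most $\tau^2w^2$. Hence the two outer sums have means within $\tau^2$ of $(1\mp2\epsilon)^2d_s^2$, and standard deviations $O(\tau d_s)=O(\epsilon(d_s^2+t))$. Apply Chebyshev's inequality and rescale $\epsilon$. ∎

We run this sketch alongside that of Sect. 3.2, with $\epsilon\le1/4$. If $F\ge2t$, then $d_s^2\ge t$ and so $F=(1\pm2\epsilon)d_s^2$. If $F<2t$, then $d_s^2\le3t$ and we use the other estimate. The total size is $\tilde O(\epsilon^{-4}W/t+\epsilon^{-3/2}\sqrt t)$. We set $t=\lceil\epsilon^{-5/3}W^{2/3}\rceil$ and again take medians.

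**Theorem 2.** *For integer signals with $\|\mathbf a\|^2+\|\mathbf b\|^2\le W$, where $1\le W\le\operatorname{poly}(n)$, there is a linear sketch of $\tilde O(\epsilon^{-7/3}W^{1/3})$ bits that $(1+\epsilon)$-approximates all $d_s$ simultaneously with probability $1-1/n$. For entries in $\{0,\ldots,M\}$ we may take $W=2nM^2$.*

In both theorems the random choices and the workspace fit within the stated space, so the sketches are also turnstile algorithms. Strings over an alphabet of polynomial size can be encoded by replacing each symbol with its indicator vector. Then $W=2n$, so their Hamming distances at all shifts can be approximated with $\tilde O(\epsilon^{-7/3}n^{1/3})$ bits, even if the symbols arrive out of order.

## 4 Lower Bounds

Throughout this section, $\ell=\lceil2\log_2n\rceil$ and $\rho=\ell^{-2}$.

### 4.1 The Hard Distribution

We take two random signals that agree under a shift $s$, except in a short interval where they receive independent noise. We then try to hide a square wave of random frequency in that interval.

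The parameters are integers $K,L\ge1$, a probability $0<p\le1/2$, and an odd prime $N\le n/4000$. Put $\lambda=pL$ and $m=\lfloor n/(3N)\rfloor$. Fix $m$ disjoint intervals of length $3N$, called *zones*. A *configuration* consists of the following independent choices.

1. A uniformly random zone. We relabel the positions of both signals cyclically so that this zone is $\mathcal Z=\{-N,\ldots,2N-1\}$.
2. A uniformly random shift $s\in[N]$. We call $(a_x,b_{x+s})$ *pair $x$*.
3. The types of $L$ *slots* for each pair $x\in\mathcal Z$. Each slot is independently an *$a$-slot* with probability $p$, a *$b$-slot* with probability $p$, and otherwise empty.
4. A *wave* $w_x=f(jx+h)$ for $x\in[N]$, where $f(y)=\operatorname{sgn}\sin(2\pi y/N)$ and $j,h\in\mathbb Z_N$ are independent and uniform. We set $w_x=0$ for all other $x$.

Given the configuration, we build $X=(\mathbf a,\mathbf b)$ from independent fair bits, starting from zero. Pair $x$ receives $K-I[x\in\mathcal Z]$ *shared bits*, each of which is added to both of its entries. In addition, each $a$-slot of pair $x$ adds a bit to $a_x$, and each $b$-slot adds a bit to $b_{x+s}$.

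The wave is inserted by adding a vector $\mathbf v\in\mathbb Z^{2n}$. If pair $x$ has no $a$-slot, then $\mathbf v$ adds $w_x$ to $a_x$. Otherwise it subtracts $w_x$ from $b_{x+s}$. In both cases $a_x-b_{x+s}$ increases by $w_x$. The distinction will allow us to keep the entries binary.

**Proposition 2.** *Let $\Phi$ be a homomorphism from $\mathbb Z^{2n}$ to an abelian group of order at most $2^S$, where*
$$1\le S\le\ell^{-6}\min\{Km,\ \lambda\sqrt N,\ \sqrt{\lambda N}\}\ .\tag{3}$$
*Then $\mathrm{TV}(\Phi(X),\Phi(X+\mathbf v))=O(\ell^{-1/2})$ on average over the configuration.*

The next three sections prove this proposition.

### 4.2 From Indistinguishability to Estimation

A *reading* of $\theta\in\mathbb T$ is a random $y\in\mathbb T$ with density $2\cos^2\pi(y-\theta)$.

Let $\Phi:\mathbb Z^d\to G$ be a homomorphism onto a finite abelian group. Let $\Gamma\subseteq\mathbb T^d$ consist of those $\gamma$ with $\langle\gamma,\mathbf x\rangle=0$ for all $\mathbf x\in\ker\Phi$. We identify $\Gamma$ with the character group of $G$. Let $X=\sum_{j=1}^Jz_j\mathbf c_j$, where the $\mathbf c_j\in\mathbb Z^d$ are fixed and the $z_j$ are independent fair bits.

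In the *dual experiment*, we draw $\gamma\in\Gamma$ uniformly and take independent readings $y_j$ of the values $\langle\gamma,\mathbf c_j\rangle$. We then draw an independent sample $\gamma'$ from the conditional law of $\gamma$ given the readings. We call $\gamma'$ a *replica*.

The next lemma says that the sketch cannot detect $\mathbf v$ if the readings nearly determine $\langle\gamma,\mathbf v\rangle$. It is a form of the duality behind Regev's reduction [16] and dual channels [17].

**Lemma 4.** *For every $\mathbf v\in\mathbb Z^d$,*
$$\mathrm{TV}(\Phi(X),\Phi(X+\mathbf v))^2\le\mathbb E\,|1-\chi(\langle\gamma-\gamma',\mathbf v\rangle)|^2\ .$$

*Proof.* For $y\in\mathbb T^J$ and $g\in G$ let
$$\psi(y,g)=2^{-J/2}\sum_{z\in\{0,1\}^J:\ \Phi(\sum_jz_j\mathbf c_j)=g}\chi(\langle z,y\rangle)\ .$$
Then $\int|\psi(y,g)|^2dy=\Pr[\Phi(X)=g]$. The unitary Fourier transform of $\psi$ in the variable $g$ is
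$$\Psi(y,\gamma)=|G|^{-1/2}\prod_j\frac{1+\chi(y_j-\langle\gamma,\mathbf c_j\rangle)}{\sqrt2}\ ,$$
and $|\Psi|^2$ is the joint density of $(y,\gamma)$ in the dual experiment.

For an estimator $\hat\gamma(y)\in\Gamma$, let $\psi_1(y,g)=\chi(\langle\hat\gamma(y),\mathbf v\rangle)\,\psi(y,g-\Phi(\mathbf v))$. Then $\int|\psi_1(y,g)|^2dy=\Pr[\Phi(X+\mathbf v)=g]$. Both functions have unit $L^2$ norm, so Cauchy–Schwarz gives
$$\mathrm{TV}\le\tfrac12\big\||\psi|^2-|\psi_1|^2\big\|_1\le\|\psi-\psi_1\|_2\ .$$
The transform of $\psi_1$ is $\chi(\langle\hat\gamma(y)-\gamma,\mathbf v\rangle)\Psi(y,\gamma)$. Hence $\|\psi-\psi_1\|_2^2=\mathbb E|1-\chi(\langle\gamma-\hat\gamma(y),\mathbf v\rangle)|^2$. For each $y$, the best choice of $\hat\gamma(y)$ does at least as well as the random choice $\gamma'$. ∎

To construct estimators we use the squared Hellinger distance $H^2(P,Q)=1-\int\sqrt{PQ}$. Readings of two values that differ by $\theta$ have total variation distance $\frac2\pi|\sin\pi\theta|\ge|\theta|_{\mathbb T}$. In general $\int\sqrt{PQ}\le\sqrt{1-\mathrm{TV}^2}$. Therefore independent readings of two lists of values, differing by $\theta_1,\theta_2,\ldots$, satisfy
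$$H^2\ \ge\ 1-\exp\Big(-\tfrac12\sum_j|\theta_j|_{\mathbb T}^2\Big)\ \ge\ \tfrac13\min\Big\{1,\sum_j|\theta_j|_{\mathbb T}^2\Big\}\ .\tag{4}$$

Since $\gamma$ has little entropy, most observations can be predicted from the others. This standard argument also underlies the area theorem in coding theory [5].

**Lemma 5.** *Let $\gamma$ take values in a finite set $\Gamma$. Let $Y_1,\ldots,Y_J$ be independent given $\gamma$, with laws $P_j^\gamma$. There are estimators $\hat\gamma_j\in\Gamma$, where $\hat\gamma_j$ depends only on $(Y_i)_{i\ne j}$, such that*
$$\sum_j\mathbb E\,H^2(P_j^\gamma,P_j^{\hat\gamma_j})\le2\log_2|\Gamma|\ .$$

*Proof.* Let $\bar P_j$ be the law of $Y_j$ given the other observations, and let $\hat\gamma_j$ minimize $H(P_j^{\hat\gamma_j},\bar P_j)$. By the triangle inequality,
$$H^2(P_j^\gamma,P_j^{\hat\gamma_j})\le4H^2(P_j^\gamma,\bar P_j)\le2\,\mathrm{KL}(P_j^\gamma\,\|\,\bar P_j)\ .$$
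The expected divergence is the mutual information $\mathrm I(\gamma;Y_j\mid(Y_i)_{i\ne j})$. By conditional independence, this is at most $\mathrm I(\gamma;Y_j\mid(Y_i)_{i<j})$. These terms sum to at most $\ln|\Gamma|$. ∎

### 4.3 A First Estimate

We return to Proposition 2. Replacing $\Phi(\mathbf a,\mathbf b)$ by $(\Phi(\mathbf a,\mathbf 0),\Phi(\mathbf 0,\mathbf b))$ can only increase the total variation distance. The character group of the image of this map is a product $\Gamma_a\times\Gamma_b$, where each factor is a subgroup of $\mathbb T^n$ of order at most $2^S$.

Write $\gamma=(\xi,\eta)$ and $\zeta_x=\xi_x+\eta_{x+s}$. In the dual experiment the configuration is known, and pair $x$ supplies

- a reading of $\zeta_x$ for each shared bit,
- a reading of $\xi_x$ for each $a$-slot, and
- a reading of $\eta_{x+s}$ for each $b$-slot.

The wave plays no part in this experiment, and none of our estimators will use it. The *error* of an estimate of an element of $\mathbb T$ means the true value minus the estimate, represented in $(-1/2,1/2]$.

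**Shared Bits.** These readings determine the sums $\zeta_x$ very accurately.

**Lemma 6.** *There is an estimate of $(\zeta_x)_{x\in[N]}$ whose error vector $\mathbf r$ satisfies $\Pr[\|\mathbf r\|>\rho]=O(\ell^{-2})$. The probability includes the choice of configuration.*

*Proof.* Fix $s$ and imagine that every pair has $K$ shared bits. Divide the readings of each zone into $K$ groups, each containing one reading per pair. Apply Lemma 5 to these $Km$ groups. The groups of a single zone are exchangeable. So the last group of a random zone has an estimator, using only the other groups, with $\mathbb EH^2\le4S/(Km)$.

In the actual experiment all of those other groups are available. By (4) and Markov's inequality, $\Pr[\|\mathbf r\|>\rho]\le12S/(Km\rho^2)$. This is $O(\ell^{-2})$ by (3). ∎

**Slots.** These readings give rougher estimates of $\xi$ and $\eta$ separately. We need the large errors to be confined to a small fixed set.

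**Lemma 7.** *Let $\eta$ be uniform in a subgroup of $\mathbb T^n$ of order at most $2^S$, and let $U$ be a set of positions. Suppose each $x\in U$ has $L$ slots, each of which independently supplies a reading of $\eta_x$ with probability $p$. There are a fixed set $\mathcal B\subseteq U$ and a randomized estimate of $(\eta_x)_{x\in U}$, with error vector $\mathbf e$, such that*
$$\mathbb E\|\mathbf e\|^2=O(S\ell^2/\lambda),\qquad|\mathcal B|=O(S\ell^5/\lambda),\qquad\Pr[\exists x\in U\setminus\mathcal B:|e_x|>\rho]\le1/n\ .$$

*Proof.* Give each slot that supplies a reading one of $\ell$ colors, uniformly at random. Let $R_i$ be the set of slots of color $i$. Draw a replica $\eta^i$ of $\eta$ using only the readings of color $i$, and define
$$V_x(R)=\mathbb E\big[\,|\chi(\eta_x)-\chi(\eta^i_x)|^2\ \big|\ R_i=R\,\big],\qquad\bar V_x=\mathbb EV_x(R_i)\ .$$
Thus $V_x(R)$ is twice the minimum mean squared error for estimating $\chi(\eta_x)$ from the slots in $R$. In particular, it is non-increasing in $R$.

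Apply Lemma 5 with one observation per slot: its reading if it has color $i$, and a blank otherwise. If $\hat\eta$ is the estimator belonging to a slot at $x$, then by (4) this slot contributes at least
$$\frac p{3\ell}\,\mathbb E|\eta_x-\hat\eta_x|_{\mathbb T}^2\ \ge\ \frac p{3\ell}\cdot\frac{\bar V_x}{8\pi^2}\ .$$
Summing over the slots gives $\sum_x\bar V_x=O(S\ell/\lambda)$. The set $\mathcal B=\{x:\bar V_x>\rho^2/16\}$ therefore has the stated size.

We estimate $\eta_x$ by the first of $\eta^1_x,\ldots,\eta^\ell_x$ that is within $2\rho/3$ of more than half of them, or by $\eta^1_x$ if there is none. Since $|\theta|_{\mathbb T}\le|1-\chi(\theta)|/4$, we have $\mathbb Ee_x^2\le\ell\bar V_x$. This proves the first bound.

If $|e_x|>\rho$, then at least half of the colors have error greater than $\rho/3$ at $x$. Condition on $R_1,\ldots,R_\ell$. The differences $\eta^i-\eta$ are independent given $\eta$. By translation invariance their laws do not depend on $\eta$, so they are independent without conditioning on $\eta$. By Markov's inequality, color $i$ has error greater than $\rho/3$ with probability at most $V_x(R_i)/\rho^2$.

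Each slot independently receives at most one color, so the color indicators are negatively associated [14]. For non-negative, non-increasing functions of disjoint sets of such variables, the expectation of the product is at most the product of the expectations. Hence, for $x\notin\mathcal B$,
$$\Pr[|e_x|>\rho]\le2^\ell(\bar V_x/\rho^2)^{\ell/2}\le2^{-\ell}\le n^{-2}\ .$$
A union bound completes the proof. ∎

**Combining the Estimates.** Fix the zone. Apply Lemma 7 to $\xi$ on $[N]$ using the $a$-slots, and call the error $\mathbf e^a$. Apply it also to $\eta$ on $[2N]$ using the $b$-slots. Call this error $\mathbf e^b$, and from now on let $\mathcal B$ be the exceptional set of this second application.

For every $s$, each position of $[2N]$ has the form $x+s$ with $x\in\mathcal Z$. So neither application depends on the value of $s$. It follows that, given the zone, $\mathcal B$ is fixed and *each of $\mathbf e^a$ and $\mathbf e^b$ is independent of $s$*. We will not need anything about their joint law.

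For $x\in[N]$ we now estimate $\xi_x$ as follows. If $x+s\notin\mathcal B$, we subtract the estimate of $\eta_{x+s}$ from that of $\zeta_x$. Otherwise we use the estimate from the $a$-slots. The result $\hat\xi_x$ satisfies
$$\xi_x-\hat\xi_x\equiv\mu_x-u_{x+s}\pmod1\ ,\tag{5}$$
where
$$u_y=e^b_y\,I[y\notin\mathcal B]\qquad\text{and}\qquad\mu_x=\begin{cases}r_x&\text{if }x+s\notin\mathcal B\\ e^a_x&\text{otherwise.}\end{cases}$$
Given the zone, $\mathbf u$ is independent of $s$ and $\mathbb E\|\mathbf u\|^2\le\sigma^2$, for some $\sigma^2=O(S\ell^2/\lambda)$. Moreover, by (3),
$$\mathbb E\sum_{x\in[N]}I[x+s\in\mathcal B]\,(e^a_x)^2\le\frac{|\mathcal B|}N\,\mathbb E\|\mathbf e^a\|^2=O\Big(\frac{S^2\ell^7}{\lambda^2N}\Big)=O(\ell^{-5})\ .$$
Together with Lemmas 6 and 7, this shows that with overall probability $1-O(1/\ell)$,
$$\|\mathbf r\|\le\rho,\qquad\|\boldsymbol\mu\|\le2\rho,\qquad\|\mathbf u\|_\infty\le\rho\ .\tag{6}$$

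### 4.4 The Remaining Uncertainty

The error in (5) may still have norm about $\sqrt S$, which is far too large for Lemma 4. We have two further facts to exploit. The main part of this error is randomly shifted, and the possible values of $\xi$ form a small group.

Let $\gamma'=(\xi',\eta')$ be a replica given the configuration and all the readings. Define $\zeta',\mathbf r',\boldsymbol\mu',\mathbf u'$ by putting $\gamma'$ in place of $\gamma$ while keeping the same estimates. Exchanging $\gamma$ and $\gamma'$ preserves the joint law of all our variables, so the primed vectors have the properties established above.

Let $\mathcal G$ be the event that (6) holds for both the primed and the unprimed vectors. Define $\boldsymbol\delta\in\mathbb R^N$ by
$$\delta_x=I[\mathcal G]\,(\mu_x-\mu'_x-u_{x+s}+u'_{x+s})\ .\tag{7}$$
On $\mathcal G$ we have $\delta_x\equiv\xi_x-\xi'_x\pmod 1$. Thus $\boldsymbol\delta$ modulo 1 always lies in a fixed group of order at most $2^S$, and $\|\boldsymbol\delta\|_\infty\le6\rho$.

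We first show that $\boldsymbol\delta$ usually lies in a real subspace of low dimension. The proof counts signed sums, in the manner of arguments about dissociated sets [6].

**Lemma 8.** *Let $\boldsymbol\delta\in\mathbb R^N$ be a random vector that lies, modulo 1, in a fixed subgroup of $\mathbb T^N$ of order at most $2^S$. Let $D$ be a positive integer. Suppose that $\|\boldsymbol\delta\|_\infty\le6\rho$ always, and that $\mathbb E\delta_x^2\le1/(D\ell^2)$ for all but at most $D$ coordinates. Then there is a subspace $\mathcal V$ of dimension at most $2D$ with*
$$\Pr[\boldsymbol\delta\notin\mathcal V]\le(S+1)/D+O(1/n)\ .$$

*Proof.* Delete the exceptional coordinates; restoring them at the end costs at most $D$ dimensions. Take $D$ independent copies of $\boldsymbol\delta$. By the Chernoff bound, except with probability $ne^{-\ell^2/108}=O(1/n)$, the squares of the copies sum to at most $2\ell^{-2}$ in every coordinate.

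Suppose this holds and that $k$ of the copies are linearly independent. Their $2^k$ signed sums are distinct. By Hoeffding's inequality, all but a fraction $2ne^{-\ell^2/16}\le1/2$ of these sums have every coordinate in $(-1/2,1/2)$. Such sums remain distinct modulo 1, and they lie in the group. Hence $k\le S+1$.

The copies thus have rank at most $S+1$, so at most $S+1$ of them lie outside the span of the others. By symmetry, the last copy lies outside the span of the first $D-1$ with probability at most $(S+1)/D+O(1/n)$. Fix the best choice of the first $D-1$ copies. ∎

The next lemma is the source of the square root. It shows that a randomly shifted vector that is confined to a low-dimensional subspace has a Fourier transform of small $\ell_1$ norm. For $\mathbf u\in\mathbb R^{2N}$, write $\mathbf u^{(s)}=(u_{x+s})_{x\in[N]}$.

**Lemma 9.** *Let $s$ be uniform in $[N]$. Let $\mathbf u,\mathbf u'\in\mathbb R^{2N}$ be random vectors, each of which is independent of $s$ and has expected squared norm at most $\sigma^2$. Let $\boldsymbol\delta$ be a bounded random vector in a fixed subspace of $\mathbb R^N$ of dimension at most $k$. Suppose that $\|\boldsymbol\delta+\mathbf u^{(s)}-\mathbf u'^{(s)}\|\le\beta$ whenever $\boldsymbol\delta\ne\mathbf0$. Then*
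$$\mathbb E\|\mathcal F(\boldsymbol\delta)\|_1\le\beta\sqrt N+O(\sigma\sqrt k\log N)\ .$$

*Proof.* Let $\boldsymbol\Delta=\mathcal F(\boldsymbol\delta)$ and $c_j=(\mathbb E|\Delta_j|^2)^{1/2}$. Let $\mathbf g$ be the vector with transform $G_j=\Delta_j/c_j$, where $G_j=0$ if $c_j=0$. It is real because $c_j=c_{-j}$. We have $\mathbb E|G_j|^2\le1$, and so $\mathbb E\|\mathbf g\|\le\sqrt N$. Since $\mathbf g$ vanishes whenever $\boldsymbol\delta$ does,
$$\mathbb E\|\boldsymbol\Delta\|_1\le\sum_jc_j=\mathbb E\langle\mathbf g,\boldsymbol\delta\rangle\le\beta\sqrt N+\mathbb E|\langle\mathbf g,\mathbf u^{(s)}\rangle|+\mathbb E|\langle\mathbf g,\mathbf u'^{(s)}\rangle|\ .$$
We bound the term involving $\mathbf u$; the other is handled in the same way.

The vector $\mathbf g$ is a fixed linear function of $\boldsymbol\delta$. So $\mathbb E\,\mathbf g\mathbf g^T=\sum_i\mathbf h_i\mathbf h_i^T$ for at most $k$ fixed, orthogonal, non-zero vectors $\mathbf h_i$. Almost surely $\mathbf g=\sum_it_i\mathbf h_i$, where $\mathbb Et_i^2=1$. By Cauchy–Schwarz,
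$$\mathbb E|\langle\mathbf g,\mathbf u^{(s)}\rangle|\le\sqrt k\,\Big(\sum_i\mathbb E\langle\mathbf h_i,\mathbf u^{(s)}\rangle^2\Big)^{1/2}\ .\tag{8}$$

For a vector $\mathbf h$, let $Q_{\mathbf h}(\theta)=\sum_xh_x\chi(\theta x)$. Fourier inversion gives $Q_{\mathbf g}(\theta)=\sqrt N\sum_jG_j\mathrm{Dir}_N(\theta-j/N)$, and (2) gives $\sum_j|\mathrm{Dir}_N(\theta-j/N)|=O(\log N)$. By Minkowski's inequality, for every $\theta$,
$$\sum_i|Q_{\mathbf h_i}(\theta)|^2=\mathbb E|Q_{\mathbf g}(\theta)|^2=O(N\log^2N)\ .$$

Now condition on $\mathbf u$, which leaves $s$ uniform. Extend $\mathbf u$ by zeros and enlarge the range of $s$ to all of $\mathbb Z$. Parseval's identity yields
$$\sum_i\frac1N\sum_{s\in[N]}\langle\mathbf h_i,\mathbf u^{(s)}\rangle^2\le\frac1N\int_0^1\sum_i|Q_{\mathbf h_i}(\theta)|^2\,|Q_{\mathbf u}(\theta)|^2d\theta=O(\log^2N)\,\|\mathbf u\|^2\ .$$
Substituting this into (8) proves the lemma. ∎

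*Proof of Proposition 2.* Let $D=\lceil(S+1)\ell\rceil$. By (3),
$$D\sigma^2/N=O(S^2\ell^3/(\lambda N))=O(\ell^{-9})\ .\tag{9}$$

Condition on the zone. By (7) and the symmetry between $\gamma$ and $\gamma'$,
$$\mathbb E\delta_x^2\le8\,\mathbb E\big[I[\mathcal G]\mu_x^2\big]+8\sigma^2/N\ .$$
The second term is at most $1/(2D\ell^2)$ by (9). The first terms sum over $x$ to at most $32\rho^2$. So at most $64D\ell^2\rho^2\le D$ coordinates have $\mathbb E\delta_x^2>1/(D\ell^2)$.

Lemma 8 now gives a subspace $\mathcal V$, depending only on the zone, with $\Pr[\boldsymbol\delta\notin\mathcal V]=O(1/\ell)$. Put $\boldsymbol\delta^*=I[\boldsymbol\delta\in\mathcal V]\,\boldsymbol\delta$. Lemma 9 with $\beta=4\rho$ and $k=2D$, followed by (9), gives
$$\mathbb E\|\mathcal F(\boldsymbol\delta^*)\|_1\le4\rho\sqrt N+O(\sigma\sqrt D\,\ell)=O(\ell^{-2}\sqrt N)\ .\tag{10}$$
This holds for every zone, and we now remove the conditioning.

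It remains to bring in the wave, which is independent of everything above. Let $R$ be the set of pairs in $[N]$ that have an $a$-slot. By the definition of $\mathbf v$,
$$\langle\gamma,\mathbf v\rangle=\sum_{x\in[N]}w_x\xi_x-\sum_{x\in R}w_x\zeta_x\ .$$
Therefore, except with probability $O(1/\ell)$,
$$\langle\gamma-\gamma',\mathbf v\rangle\equiv\langle\mathbf w,\boldsymbol\delta^*\rangle-I[\mathcal G]\sum_{x\in R}w_x(r_x-r'_x)\pmod1\ .$$
The $w_x$ for $x\in[N]$ are pairwise independent, have mean zero and are bounded by 1. So the last term has expected absolute value at most $2\rho$.

For the first term, note that $f$ has mean zero on $\mathbb Z_N$ and is a difference of indicators of two intervals. Hence $f(y)=\sum_{k\ne0}\phi_k\chi(ky/N)$ with $\sum_k|\phi_k|=O(\log N)$, by (2). This gives
$$|\langle\mathbf w,\boldsymbol\delta^*\rangle|\le\sqrt N\sum_{k\ne0}|\phi_k|\,|\mathcal F(\boldsymbol\delta^*)_{kj}|\ .$$
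Since $N$ is prime, $kj$ is uniform in $\mathbb Z_N$ for each $k\neq0$. By (10),
$$\mathbb E|\langle\mathbf w,\boldsymbol\delta^*\rangle|=O(\log N)\cdot\mathbb E\|\mathcal F(\boldsymbol\delta^*)\|_1/\sqrt N=O(1/\ell)\ .$$

Finally, $|1-\chi(\theta)|^2\le\min\{4,4\pi|\theta|\}$, so $\mathbb E|1-\chi(\langle\gamma-\gamma',\mathbf v\rangle)|^2=O(1/\ell)$. Apply Lemma 4 to each configuration and average using Jensen's inequality. ∎

### 4.5 Application to Cyclic Shift Distance

Let $\mathbf o\in\mathbb Z^{2n}$ be an offset that depends only on the configuration. We call $X+\mathbf o$ the *near* input and $X+\mathbf o+\mathbf v$ the *far* input. The offset does not affect the distance in Proposition 2.

Suppose there is a number $d$ with the following two properties. With probability $0.9$, the near input is admissible and has $\mathrm{CSD}\le d$. With probability $0.9$, the far input is admissible and has $\mathrm{CSD}>\alpha d$. Then an $\alpha$-approximating sketch distinguishes the two inputs with advantage at least $1/3-0.2$. Proposition 2 holds for every value of the sketch's randomness, so the size of the sketch must exceed the right side of (3).

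Our offsets will add the same constant to all entries of the pairs outside $\mathcal Z$. We first check that all shifts $s'\ne s$ then give large distances. Shift $s'$ compares an entry of pair $x$ with an entry of pair $x+s'-s$. At least $n-6N$ of these comparisons avoid $\mathcal Z$, and we can greedily select at least $n/6$ of them that involve disjoint pairs.

The selected differences are independent, and each is a difference of two independent $\mathrm{Bin}(K,1/2)$ variables. By the Paley–Zygmund inequality, each has square at least $K/4$ with probability at least $1/12$. By the Chernoff and union bounds, with probability $1-o(1)$,
$$\text{every }s'\ne s\text{ has at least }n/100\text{ mismatches and }d_{s'}^2\ge Kn/400\ .\tag{11}$$

**Dependence on the Range.** Take $L=1$, $p=1/(1000\alpha^2)$ and $K=\max\{1,\lfloor M^2/(100\ell)\rfloor\}$. Let $N$ be a prime in $[N_0/2,N_0]$, where $N_0=\min\{n/4000,(\alpha^2Kn)^{2/3}\}$.

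For $x\in[N]$ let $c_x=I[w_x=-1]$, so that both $c_x$ and $c_x+w_x$ lie in $\{0,1\}$. Choose the offset so that, apart from its shared bits, pair $x\in[N]$ is as follows. Here $z$ is the bit of its slot.

| Slot | Near input | Far input |
|---|---|---|
| empty | $(c_x,\ c_x)$ | $(c_x+w_x,\ c_x)$ |
| $b$-slot | $(c_x,\ z)$ | $(c_x+w_x,\ z)$ |
| $a$-slot | $(z,\ c_x+w_x)$ | $(z,\ c_x)$ |

If $K=1$, the pairs in $\mathcal Z$ have no shared bits and both inputs are binary. If $K>1$, we also add $\lfloor(M-K)/2\rfloor$ to every entry. By Hoeffding's inequality, with probability $1-o(1)$ every sum of shared bits is within $M/4$ of its mean. All entries then lie in $\{0,\ldots,M\}$.

The expected number of non-empty slots is $6pN$, so with probability $0.97$ there are at most $N/(4\alpha^2)$ of them. The near input then has $d_s^2\le N/(4\alpha^2)$. Unless $j=h=0$, the wave has at most one zero in $[N]$, so the far input has $d_s^2\ge N-1-N/4\ge N/2$. By (11), the far input has $\mathrm{CSD}^2\ge N/2$.

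All differences at shift $s$ lie in $\{0,\pm1\}$, so the same bounds hold for the minimum Hamming distance. Substituting the parameters into (3) gives our main result.

**Theorem 3.** *Let $M\ge1$ and $\alpha\ge1$. Every linear sketch that $\alpha$-approximates $\mathrm{CSD}$ for all signals in $\{0,\ldots,M\}^n$ has*
$$\Omega\Big(\min\big\{\alpha^{-4/3}(nM^2)^{1/3},\ \alpha^{-2}\sqrt n\big\}\big/\log^7n\Big)$$
*bits. The same bound holds for $\alpha^2$-approximating the minimum Hamming distance over all shifts.*

**Dependence on the Accuracy.** Now suppose $M\ge n$ and $0<\epsilon\le1$. Let $q=\lfloor c\min\{1/\epsilon,\sqrt n\}\rfloor$ for a small constant $c>0$. If $q=0$, then $\epsilon>c$ and Theorem 3 with $\alpha=2$ gives the bound below. Otherwise take $L=q^2$, $p=1/2$, $K=n$, and a prime $N\in[n/8000,n/4000]$. The offset adds $qw_x$ to $a_x$. With probability $1-o(1)$, all entries lie in $\{0,\ldots,n\}$ and $j\neq0$.

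For $x\in\mathcal Z$, the difference $a_x-b_{x+s}$ is $z_x+qw_x$ in the near input and $z_x+(q+1)w_x$ in the far input, where $z_x$ is the net contribution of the slots. Over the choice of slot types and bits, the $z_x$ are independent of each other and of the wave. Each is a sum of $q^2$ independent symmetric terms in $\{0,\pm1\}$ with variance $1/2$.

Fix a wave with $j\ne0$. In the near input, $d_s^2$ has mean $E_0=3Nq^2/2+q^2(N-1)$. In the far input its mean is at least $E_0+2q(N-1)$. In both cases its standard deviation is $O(q^2\sqrt N)$. For small enough $c$, Chebyshev's inequality puts $d_s^2$ within $qN/4$ of its mean with probability $0.99$.

By (11), the other shifts give larger distances. So $\mathrm{CSD}^2\le E_0+qN/4$ in the near input and $\mathrm{CSD}^2\ge E_0+5qN/4$ in the far input. The ratio of these thresholds is at least $1+1/(3q)$, which exceeds $(1+\epsilon)^2$ when $c<1/9$. The minimum in (3) is $\Omega(q\sqrt n)$.

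**Theorem 4.** *Let $M\ge n$ and $0<\epsilon\le1$. Every linear sketch that $(1+\epsilon)$-approximates $\mathrm{CSD}$ for all signals in $\{0,\ldots,M\}^n$ has $\Omega(\min\{\epsilon^{-1}\sqrt n,n\}/\log^6n)$ bits.*

Storing both signals takes $\tilde O(n)$ bits. Combining this with Theorems 1–4 and Proposition 1 gives the following.

**Corollary 1.** *Let $1\le M\le\operatorname{poly}(n)$. The number of bits that a linear sketch needs to $(1+\epsilon)$-approximate $\mathrm{CSD}$ on $\{0,\ldots,M\}^n$ is*

1. *$\tilde\Theta(\min\{(nM^2)^{1/3},\sqrt n\})$ for every fixed $\epsilon>0$, and*
2. *$\tilde\Theta(\min\{\epsilon^{-1}\sqrt n,n\})$ for all $0<\epsilon\le1$, provided $M\ge n$.*

*The same bounds hold for one-pass turnstile algorithms that are correct on streams of any length whose final signals lie in this range.*

## 5 Conclusion

We determined the size of linear sketches for the cyclic shift distance, up to polylogarithmic factors, for every constant approximation factor and every polynomially bounded range. The lower bound uses nothing about the sketch beyond its linearity and the order of its group. The same approach may therefore apply to other problems in which modular sketches have to be ruled out.

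Two questions remain. For small ranges, including binary strings, we do not know the optimal dependence on $\epsilon$. Also, our bound for turnstile algorithms that are not linear sketches relies on very long streams. It would be interesting to prove it for streams of polynomial length, perhaps using the reduction of Jiang, Liu and Yu [13].
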